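# The Price of Coupling Computation and Communication in Multi-Task Remote Inference with Monotone Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task remote inference, sources with limited processors generate features and send them to a receiver over shared channels. The co-scheduling model of Shisher, Piaseczny, Sun, and Brinton couples these steps: a feature is transmitted in the slot in which it is generated. We determine how much this can lose against sources that may buffer features. We assume reliable channels and inference errors that are nondecreasing in the Age of Information. If every feature occupies one channel, a coupled system with $\alpha$ times the computation and $\beta$ times the channels attains at least the fraction $\min\{1,\alpha(1-e^{-\beta/\alpha})\}$ of the optimal buffered error reduction. This is tight for every $\alpha$, $\beta$, and discount factor, and it equals $1-1/e$ at equal resources. For features of unequal sizes, the fraction is $\min\{1,\alpha+\beta-\sqrt{\alpha^2+\beta^2}\}$, up to additive rounding terms in the budgets. This is tight when task weights may vary over time. Finally, for unit sizes and no added computation, a buffer holding $b$ slots of processor output is worth a factor $1+\sum_{d=1}^b1/d$ in channels in the worst case.

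## I. Introduction

A roadside unit or an aerial vehicle often supports several inference tasks at a remote receiver, such as detection, segmentation, and tracking. Two resources limit the freshness of the features in such a multi-task remote inference (MTRI) system. First, *each source can run only a few feature generators at a time*. Second, *all sources compete for the same channels*.

Shisher, Piaseczny, Sun, and Brinton [1] study both limits, with each task's inference error modeled as a function of its Age of Information (AoI). Their scheduler makes one binary decision per task and slot, which triggers both generation and transmission. A processor must therefore stay idle whenever other sources occupy the channels. With a buffer, it could work during those slots and transmit a burst later, although its features would age while they wait. This raises the following question:

> ***How much can be lost by tying computation to communication, and how much additional computation and bandwidth makes up for the loss?***

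### A. Outline and Summary of Contributions

All results assume reliable channels and nondecreasing error functions. Performance is measured by the reduction in error relative to never updating.

- We reduce the comparison of buffered and coupled scheduling to placing each buffered update in one slot between its generation and its transmission (Secs. II and III). We then construct fractional placements with small loads (Sec. IV).

- For unit feature sizes, we find the exact worst-case ratio at every scaling of the two resources (Theorem 1). Equal resources guarantee $1-1/e$. The smallest common scaling that always compensates for unlimited buffers is $e/(e-1)$. The converse uses the discounted objective of [1] and persists in its large-system regime.

- For unequal sizes, we obtain a different trade-off, whose value at equal resources tends to $2-\sqrt2$ in large systems (Theorem 2). It is tight when weights may vary over time.

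- For unit sizes and finite buffers, we find the exact bandwidth factor that replaces the buffers without any added computation (Theorem 3).

### B. Related Works

The analysis in [1] builds on fluid policies for weakly coupled Markov decision processes [2]. Later work treats fully heterogeneous systems [3] and faster convergence [4]. Such results compare a policy with the optimum over a fixed action space. They do not measure the loss from restricting that space. A comment in the arXiv source of [1] mentions a buffered variant as a possible extension, without analysis. We know of no earlier comparison of the two optima.

Separate sampling and transmission decisions appear in [5]. In [6], each agent buffers its latest processed update, but tasks do not compete for a processor. In [7], buffers serve to send older features when errors are not monotone.

The closest comparisons come from packet networks. Adler et al. [8] show that buffering improves deadline-constrained throughput on a line by a logarithmic factor in the worst case, and by a constant factor in special cases. Weighted packets on trees and meshes are studied in [9]. Chuang et al. [10] ask how much speedup lets one switch architecture emulate another. We ask both kinds of question for a two-stage system with arbitrary capacities, and obtain exact trade-offs between the two stages.

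Our proofs use the covering argument behind the one-sided maximal inequality [11], and a water-filling rule in the spirit of online allocation with free disposal [12]. The extremal systems have a triangular form reminiscent of [13]. Our rounding step is standard iterative relaxation [14], and a comparable additive bound for switch scheduling appears in [15].

## II. System Model

### A. Overview

There are $M$ sources and $K$ tasks, and each task belongs to one source. Slots are numbered $0,1,\ldots$, and $[s,t]$ denotes an interval of slots. We write $x^+=\max\{x,0\}$ and $H_b=\sum_{d=1}^b1/d$.

A *schedule* is a set $\mathcal J$ of *updates*. Update $J$ serves one task of source $m_J$. Its feature is generated in slot $s_J\ge0$ and transmitted in slot $t_J\ge s_J$. Its *window* is $W_J=[s_J,t_J]$.

A schedule is *coupled* if $s_J=t_J$ for every $J$, as in [1]. A general schedule is called *buffered*. Buffers are unlimited except in Theorem 3.

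### B. Computation Model

Source $m$ has a positive integer budget $C_m$:

$$|\{J:m_J=m,\ s_J=s\}|\le C_m\quad\text{for all }s.\tag{1}$$

### C. Communication Model

A feature of task $i$ occupies a positive integer number $n_i$ of the $N$ channels. We call $n_i$ its *size*, write $n_J$ for the size of update $J$, and set $n_{\max}=\max_i n_i$. The constraint is

$$\sum_{J:\,t_J=t}n_J\le N\quad\text{for all }t.\tag{2}$$

A feature sent in slot $t$ is available in slot $t+1$. The AoI of task $i$ is $\Delta_i(t)=t-U_i(t)$, where $U_i(t)$ is the largest $s_J$ among its updates with $t_J<t$. If there is no such update, $\Delta_i(t)=\Delta_i(0)+t$, where $\Delta_i(0)\ge1$ is given.

### D. Inference Model

Task $i$ incurs the error $w_i(t)p_i(\Delta_i(t))$ in slot $t$.

**Assumption 1.** Each $p_i$ is bounded and nondecreasing. The weights $w_i(t)$ are nonnegative and summable over $t$.

The *discounted objective* of [1] is the case $w_i(t)=\gamma^tw_i/K$ with $0<\gamma<1$. General weights also cover predictions that are needed only at known query times [16]. The model of [1] allows non-monotone errors, and Sec. V-C explains why we must exclude them.

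## III. Scheduling Problem Formulation

### A. Error Reduction

The *error reduction* of a schedule is

$$G(\mathcal J)=\sum_{t\ge0}\sum_i w_i(t)\big[p_i(\Delta_i(0)+t)-p_i(\Delta_i(t))\big].\tag{3}$$

Every term is nonnegative, and maximizing $G$ is equivalent to minimizing the total error. Let $G_{\rm buf}(\mathbf C,N)$ and $G_{\rm cpl}(\mathbf C,N)$ be the suprema of $G$ over buffered and coupled schedules satisfying (1) and (2). AoI evolves deterministically, so these are also the optimal values over signal-agnostic policies, including randomized ones.

One schedule *dominates* another if its AoI is no larger for every task in every slot.

It suffices to prove our guarantees for finite buffered schedules. Deleting all updates with $t_J>T$ changes (3) by an amount that vanishes as $T\to\infty$. Our domination results assign each update a slot in its finite window, so they extend to infinite schedules by a diagonal argument. We therefore fix a finite $\mathcal J$ satisfying (1) and (2), with all windows in $[0,T]$.

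### B. Placement Formulation

A *placement* of $S\subseteq\mathcal J$ chooses a slot $u_J\in W_J$ for each $J\in S$. It defines a coupled schedule that generates and transmits a new feature for the task of $J$ in slot $u_J$. Repeated updates of one task in one slot are merged.

**Lemma 1.** *There are values $v_J\ge0$ with $\sum_Jv_J=G(\mathcal J)$ such that every placement of every $S\subseteq\mathcal J$ has error reduction at least $\sum_{J\in S}v_J$. A placement of all of $\mathcal J$ dominates $\mathcal J$.*

*Proof.* Charge each nonzero term $(i,t)$ of (3) to one update that attains $U_i(t)$. Let $v_J$ be the total charged to $J$. If $J\in S$ attains $U_i(t)$, then $s_J\le u_J\le t_J<t$. The coupled AoI at time $t$ is thus at most $t-u_J\le t-s_J=\Delta_i(t)$. Monotonicity shows that every term charged to $S$ is retained, and all other terms are nonnegative. The same inequality gives domination when $S=\mathcal J$. ∎

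**Solution approach.** The choice $u_J=s_J$ may overload the channels, while $u_J=t_J$ may overload the processors. In Sec. IV we spread each update fractionally over its window so that both loads stay bounded. In Sec. V we scale and round this placement.

## IV. Problem Relaxation

### A. Fractional Placement

For real budgets $\hat{\mathbf C},\hat N$, consider variables $z_{J,u}\ge0$, with $z_{J,u}=0$ for $u\notin W_J$, and the linear program

$$
\begin{aligned}
\max\quad&\sum_Jv_J\sum_u z_{J,u}\\
\text{s.t.}\quad&\sum_u z_{J,u}\le1&&\text{for all }J,\\
&\sum_{J:\,m_J=m}z_{J,u}\le\hat C_m&&\text{for all }m,u,\\
&\sum_Jn_Jz_{J,u}\le\hat N&&\text{for all }u.
\end{aligned}\tag{4}
$$

A feasible solution is *complete* if $\sum_u z_{J,u}=1$ for every $J$.

### B. Complete Solutions to (4)

**Lemma 2.** *If all sizes are one, then for every $a>1$, problem (4) has a complete solution with*

$$\hat C_m=aC_m,\qquad \hat N=aN\ln\frac a{a-1}.$$

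*Proof.* See Appendix A. ∎

**Lemma 3.** *For arbitrary sizes and every $\epsilon>0$, problem (4) has a complete solution with*

$$\hat C_m=(1+\epsilon)C_m,\qquad \hat N=\Big(1+\frac1{2\epsilon}\Big)N.$$

*Proof.* See Appendix B. ∎

Lemma 2 bounds the cuts of a flow network. With unequal sizes, (4) is no longer a flow problem, so Lemma 3 works with arbitrary channel prices instead.

## V. Scheduling Policy

### A. Conversion to a Coupled Schedule

The conversion computes the values of Lemma 1, solves (4), and rounds the solution as follows.

**Lemma 4.** *Let $V$ be the optimal value of (4). Some set $S$ with $\sum_{J\in S}v_J\ge V$ has a placement with computation loads at most $\hat C_m+2$ and channel loads at most $\hat N+2n_{\max}$. If all sizes are one and the budgets are integers, the additive terms can be omitted.*

*Proof.* See Appendix C. ∎

### B. Performance Analysis

**Definition 1 (Multiplied system [1]).** The *$r$-fold system* has the same sources, $r$ copies of every task, and all budgets multiplied by $r$.

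For $\alpha,\beta>0$, define

$$F_1(\alpha,\beta)=\alpha\big(1-e^{-\beta/\alpha}\big),\qquad F_2(\alpha,\beta)=\alpha+\beta-\sqrt{\alpha^2+\beta^2}.$$

Below, $\mathbf C'$ and $N'$ are integer budgets for the coupled system.

**Theorem 1.** *Suppose Assumption 1 holds and all sizes are one. Let $\alpha,\beta>0$.*

*(a) If $\mathbf C'\ge\alpha\mathbf C$ and $N'\ge\beta N$, then*

$$G_{\rm cpl}(\mathbf C',N')\ge\min\{1,F_1(\alpha,\beta)\}\,G_{\rm buf}(\mathbf C,N).$$

*If also $F_1(\alpha,\beta)\ge1$, every buffered schedule with budgets $(\mathbf C,N)$ is dominated by a coupled schedule with budgets $(\mathbf C',N')$.*

*(b) For every $\gamma\in(0,1)$ and $\eta>0$, there is a system with the discounted objective and all initial AoIs equal to one in which*

$$G_{\rm cpl}(\mathbf C',N')<\big(F_1(\alpha,\beta)+\eta\big)\,G_{\rm buf}(\mathbf C,N)$$

*whenever $\mathbf C'\le\alpha\mathbf C$ and $N'\le\beta N$. Each of its $r$-fold systems has the same property.*

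*Proof.* Apply Lemma 2 with $a=\alpha/F_1>1$. Since $a/(a-1)=e^{\beta/\alpha}$, the resulting budgets are $\alpha\mathbf C/F_1$ and $\beta N/F_1$. Multiply the complete solution by $\min\{1,F_1\}$. It becomes feasible for $(\mathbf C',N')$ and has value $\min\{1,F_1\}G(\mathcal J)$. Lemmas 4 and 1 give the inequality in (a).

If $F_1\ge1$, apply Lemma 4 with every $v_J$ replaced by one. This places all of $\mathcal J$ and gives domination. Part (b) is proved in Appendix D. ∎

At $\alpha=\beta=1$, part (b) exhibits a constant loss that no coupled policy can remove, even as $r\to\infty$. Unequal sizes can increase this loss.

**Theorem 2.** *Suppose Assumption 1 holds, with arbitrary sizes. Let $\alpha,\beta>0$.*

*(a) If $C'_m\ge\alpha C_m+2$ for all $m$ and $N'\ge\beta N+2n_{\max}$, then*

$$G_{\rm cpl}(\mathbf C',N')\ge\min\{1,F_2(\alpha,\beta)\}\,G_{\rm buf}(\mathbf C,N).$$

*If also $F_2(\alpha,\beta)\ge1$, domination holds as in Theorem 1(a).*

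*(b) For every $\eta>0$, there is a system with two feature sizes and time-varying weights in which*

$$G_{\rm cpl}(\mathbf C',N')<\big(F_2(\alpha,\beta)+\eta\big)\,G_{\rm buf}(\mathbf C,N)$$

*whenever $\mathbf C'\le\alpha\mathbf C$ and $N'\le\beta N$. Each of its $r$-fold systems has the same property.*

*Proof.* Direct calculation gives $0<F_2<\min\{\alpha,\beta\}$ and

$$2(\alpha-F_2)(\beta-F_2)=F_2^2.\tag{5}$$

With $\epsilon=\alpha/F_2-1$, identity (5) says that $1+1/(2\epsilon)=\beta/F_2$. Lemma 3 therefore gives a complete solution with budgets $\alpha\mathbf C/F_2$ and $\beta N/F_2$. Scale it by $\min\{1,F_2\}$ and apply Lemma 4 with budgets $(\alpha\mathbf C,\beta N)$. Both claims of (a) follow as in Theorem 1. Part (b) is proved in Appendix E. ∎

For the $r$-fold version of a fixed system, the additive terms are an $O(1/r)$ fraction of the budgets. Equal resources thus guarantee the ratio $2-\sqrt2-O(1/r)$. The table lists some worst-case values.

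| | Unit sizes | Arbitrary sizes and weights, $r\to\infty$ |
|---|---|---|
| Ratio at equal resources | $1-1/e\approx0.632$ | $2-\sqrt2\approx0.586$ |
| Common resource factor needed for no loss | $e/(e-1)\approx1.582$ | $1+1/\sqrt2\approx1.707$ |
| Channel factor needed for no loss, given $\alpha>1$ | $\alpha\ln\frac{\alpha}{\alpha-1}$ | $1+\frac1{2(\alpha-1)}$ |

The last row diverges as $\alpha\downarrow1$, so no fixed bandwidth factor alone replaces unlimited buffers. For finite buffers, such a factor exists.

**Definition 2 (Buffer depth).** A schedule has *depth at most $b$* if

$$|\{J:m_J=m,\ s_J<t\le t_J\}|\le bC_m\quad\text{for all }m,t.$$

**Theorem 3.** *Suppose all sizes are one, and let $b\ge1$ be an integer.*

*(a) Every schedule of depth at most $b$ with budgets $(\mathbf C,N)$ is dominated by a coupled schedule with budgets $(\mathbf C,\lfloor(1+H_b)N\rfloor)$.*

*(b) For every $0<\beta<1+H_b$ and $\gamma\in(0,1)$, there is a system satisfying Assumption 1, with the discounted objective and suitable initial AoIs, that has the following property. A schedule of depth at most $b$ has zero error, while the optimal coupled error with budgets $(\mathbf C,\lfloor\beta N\rfloor)$ is positive.*

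*Proof.* See Appendix F. ∎

### C. Role of the Assumptions

Theorem 3(b) shows that the ratio of the optimal *errors* is unbounded. This is why we compare error reductions.

Monotonicity is also necessary. Take one task of size one with $C_1=N=1$ and $\Delta(0)=1$. Let $p(\delta)=\mathbf 1\{\delta\ne D\}$ and $w(t)=\mathbf 1\{D\le t<2D\}$. Generating in every slot and holding each feature for $D-1$ slots gives $G=D$. A coupled schedule has AoI equal to $D$ at most once in $D$ consecutive slots, so it has $G\le1$ under any budgets.

## VI. Conclusion

We determined the worst-case cost of coupling feature generation and transmission in MTRI systems with reliable channels and monotone errors. For unit sizes, the trade-off is exact under the discounted objective. For unequal sizes, it is exact in large systems with time-varying weights. These are worst-case statements, and the loss on a particular workload may be much smaller.

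Two intermediate cases remain open: sizes within a fixed ratio of each other, and unequal sizes under the discounted objective. In both, our results place the large-system ratio at equal resources between $2-\sqrt2$ and $1-1/e$.

## Appendix A: Proof of Lemma 2

Build a network with the following arcs:

- from the origin to each update $J$, with capacity one;
- from $J$ to $(m_J,u)$ for each $u\in W_J$, with infinite capacity;
- from $(m,u)$ to a slot node $u$, with capacity $\hat C_m$;
- from each slot node to the sink, with capacity $\hat N$.

Complete solutions correspond to flows of value $|\mathcal J|$. Consider a finite cut whose origin side contains the set $S$ of updates and the set $E$ of slot nodes. Let $Y_m$ be the union of the windows of the updates of source $m$ in $S$. The origin side contains $(m,u)$ for all $u\in Y_m$, so the cut has capacity at least

$$|\mathcal J|-|S|+a\sum_mC_m|Y_m\setminus E|+\hat N|E|.$$

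By the max-flow min-cut theorem, it suffices to prove

$$|S|\le a\sum_mC_m|Y_m\setminus E|+\hat N|E|.\tag{6}$$

For $t\in[0,T]$, define

$$\rho(t)=\max_{0\le c\le t}\frac{|E\cap[c,t]|}{t-c+1},\qquad y(t)=\big(1-a(1-\rho(t))\big)^+.$$

Each update satisfies $1\le y(t_J)+a(1-\rho(t_J))$. We sum this over $S$ and bound the two terms separately.

**Communication term.** Fix $0<\theta<1$. Take the largest $t$ with $\rho(t)>\theta$, and an interval $[c,t]$ in which $E$ has density above $\theta$. Repeat with the largest such $t$ below $c$, until none remains. The chosen intervals are disjoint and cover $\{t:\rho(t)>\theta\}$. This set therefore has at most $|E|/\theta$ elements. By (2),

$$\sum_{J\in S}y(t_J)\le N\sum_ty(t)=aN\int_{1-1/a}^1|\{t:\rho(t)>\theta\}|\,d\theta\le\hat N|E|.\tag{7}$$

**Computation term.** Let $I$ be a maximal interval of $Y_m$, and partition it into blocks as follows. Start at $c=\min I$. Choose $d\in I$ with $d\ge c$ to maximize the fraction $\varphi$ of slots in $[c,d]$ that lie outside $E$. Declare $[c,d]$ a block and continue from $d+1$.

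Suppose $J\in S$ belongs to source $m$ and $s_J\in[c,d]$. Then $t_J\in I$ and $t_J\ge c$, so

$$1-\rho(t_J)\le\frac{|[c,t_J]\setminus E|}{t_J-c+1}\le\varphi.$$

By (1), there are at most $C_m(d-c+1)$ such updates. Their terms $1-\rho(t_J)$ sum to at most $C_m|[c,d]\setminus E|$. Summing over blocks, intervals, and sources gives

$$\sum_{J\in S}\big(1-\rho(t_J)\big)\le\sum_mC_m|Y_m\setminus E|.\tag{8}$$

Inequalities (7) and (8) imply (6). ∎

## Appendix B: Proof of Lemma 3

We first prove a statement about an arbitrary sequence of channel prices. In it, $x_{s,u}$ is the share of a processor in slot $u$ reserved for an update generated in slot $s$.

**Lemma 5.** *Let $\mu_0,\ldots,\mu_T\ge0$ and $\epsilon>0$. There exist $x_{s,u}\ge0$ for $0\le s\le u\le T$, and $\theta_0,\ldots,\theta_T\ge0$, such that:*

1. *$x_{u,u}=1$ and $\sum_{s<u}x_{s,u}\le\epsilon$ for every $u$.*
2. *For every $s\le t$, some probability vector $z$ on $[s,t]$ satisfies $z_u\le x_{s,u}$ for all $u$ and $\sum_uz_u\mu_u\le\mu_t+\theta_t$.*
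3. *$\sum_t\theta_t\le\frac1{2\epsilon}\sum_t\mu_t$.*

*Proof.* Set $x_{s,s}=1$. Once $x_{s,s},\ldots,x_{s,t}$ are chosen, define for $\nu\ge0$

$$h_{s,t}(\nu)=\Big(1-\sum_{u\in[s,t]:\ \mu_u\le\nu}x_{s,u}\Big)^+.$$

Distribute one unit of mass over $[s,t]$ in order of increasing price, putting at most $x_{s,u}$ in slot $u$. The mass at prices above $\nu$ is then $h_{s,t}(\nu)$. The mean price is therefore $\int_0^\infty h_{s,t}(\nu)\,d\nu$.

**Construction.** We choose $\theta_t$ and $(x_{s,t})_{s<t}$ in order of increasing $t$. For $s<t$, let

$$g_s(\xi)=\int_{\mu_t}^\infty\big(h_{s,t-1}(\nu)-\xi\big)^+d\nu,\qquad \xi_s(\theta)=\min\{\xi\ge0:g_s(\xi)\le\theta\}.$$

The function $g_s$ is continuous, strictly decreasing while positive, and zero at $\xi=1$. Hence $\xi_s$ is continuous and nonincreasing on $[0,\infty)$, and it vanishes for large $\theta$.

Let $\theta_t$ be the least $\theta\ge0$ with $\sum_{s<t}\xi_s(\theta)\le\epsilon$, and set $x_{s,t}=\xi_s(\theta_t)$. Property 1 holds. By continuity, the sum equals $\epsilon$ whenever $\theta_t>0$. In all cases,

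$$\theta_t\sum_{s<t}x_{s,t}=\epsilon\theta_t.\tag{9}$$

**Property 2.** For $s<t$, the function $h_{s,t}$ equals $h_{s,t-1}$ below $\mu_t$, and equals $(h_{s,t-1}-x_{s,t})^+$ from $\mu_t$ on. Thus

$$\int_0^\infty h_{s,t}(\nu)\,d\nu\le\mu_t+g_s(x_{s,t})\le\mu_t+\theta_t.$$

For $s=t$, the mean price is $\mu_t$.

**Property 3.** Define $\Phi_{-1}=0$ and

$$\Phi_t=\frac12\sum_{s\le t}\int_0^\infty h_{s,t}(\nu)^2\,d\nu.$$

At step $t$, the new term $s=t$ contributes $\mu_t/2$. Each term with $s<t$ decreases by exactly $\int_0^{x_{s,t}}g_s(\xi)\,d\xi$. This is at least $\theta_tx_{s,t}$, because $g_s(\xi)>\theta_t$ for $\xi<x_{s,t}$. By (9),

$$\Phi_t\le\Phi_{t-1}+\mu_t/2-\epsilon\theta_t.$$

Summing over $t$ and using $\Phi_T\ge0$ proves property 3. ∎

Now let $\mathcal X$ be the polytope of complete fractional placements with computation loads at most $(1+\epsilon)C_m$ and no channel constraint. Fix a probability vector $\mu$ on $[0,T]$. Give each update $J$ the vector from property 2 for the interval $[s_J,t_J]$.

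By (1) and property 1, the load of source $m$ in slot $u$ is at most $C_m\sum_{s\le u}x_{s,u}\le(1+\epsilon)C_m$. This placement therefore belongs to $\mathcal X$. By (2) and properties 2 and 3,

$$\sum_u\mu_u\sum_Jn_Jz_{J,u}\le\sum_Jn_J(\mu_{t_J}+\theta_{t_J})\le N\sum_t(\mu_t+\theta_t)\le\Big(1+\frac1{2\epsilon}\Big)N.$$

The left side is bilinear in $(\mu,z)$. By the minimax theorem, one $z\in\mathcal X$ satisfies the resulting bound for every probability vector $\mu$. Taking point masses for $\mu$ bounds the channel load in each slot. ∎

## Appendix C: Proof of Lemma 4

With unit sizes and integer budgets, (4) is a maximum-weight flow problem in the network of Appendix A. It has an integral optimum.

In general, give each update a slack variable of value zero, so that its variables sum to exactly one. Call the last two families of constraints in (4) *capacity constraints*. Repeat the following step. Take an optimal vertex and permanently fix all variables equal to zero or one. Stop if no fractional variable remains.

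Otherwise, let $\mathcal F$ be the set of fractional variables. Suppose they belong to $q$ updates and occur in $Q$ surviving capacity constraints. The vertex property gives $|\mathcal F|\le q+Q$. Also $|\mathcal F|\ge2q$, so $Q\ge1$, and

$$\sum_{z\in\mathcal F}(1-z)=|\mathcal F|-q\le Q.$$

Each variable occurs in at most two capacity constraints. Hence, in one of these $Q$ constraints, the fractional variables satisfy $\sum(1-z)\le2$. Delete that constraint. Even if all these variables later become one, its load rises by at most twice its largest coefficient.

The current solution stays feasible, so the optimal value never decreases. Each step deletes a constraint, so the process ends with the required integral solution. ∎

## Appendix D: Proof of Theorem 1(b)

Let $R$ be a large integer and $N=R!$. For each $k=1,\ldots,R$, take $N/k$ sources of type $k$. Each has $C_m=1$ and $k$ tasks with

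$$\Delta_i(0)=1,\qquad p_i(\delta)=\mathbf 1\{\delta>k\},\qquad w_i(t)=(1-\gamma)\gamma^{t-k}.$$

These weights have the discounted form. Without updates, such a task incurs error from slot $k$ on, for a total of one. Put $\Gamma=\gamma/(1-\gamma)$.

**Buffered schedule.** A type-$k$ source generates one feature for each of its tasks in slots $0,\ldots,k-1$, and sends them all in slot $k-1$. The channel load in that slot is $N$. A feature generated in slot $s$ removes the error in slots $k,\ldots,k+s$, which saves $1-\gamma^{s+1}$. Hence

$$G_{\rm buf}\ge\sum_{k=1}^R\frac Nk(k-\Gamma)=N(R-\Gamma H_R).\tag{10}$$

**Coupled schedules.** A type-$k$ task first updated in slot $u$ contributes at most $\min\{1,\gamma^{u+1-k}\}$ to $G$, regardless of later updates. Let $\sigma=e^{-\beta/\alpha}$ and $L=\lceil\sigma R\rceil$.

By the channel constraint, tasks first updated before slot $L$ contribute at most $\beta NL$. By the computation constraint, the other tasks of one type-$k$ source contribute at most

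$$\alpha\sum_{u\ge L}\min\{1,\gamma^{u+1-k}\}\le\alpha\big((k-L)^++\Gamma\big).$$

It follows that

$$G_{\rm cpl}\le N\Big[\beta L+\alpha\sum_{k=L+1}^R\Big(1-\frac Lk\Big)+\alpha\Gamma H_R\Big].\tag{11}$$

As $R\to\infty$, the ratio of the bound in (11) to that in (10) tends to

$$\beta\sigma+\alpha(1-\sigma+\sigma\ln\sigma)=\alpha(1-\sigma)=F_1(\alpha,\beta).$$

In the $r$-fold system, both bounds scale by the same factor. ∎

## Appendix E: Proof of Theorem 2(b)

A *request* for $[s,t]$ is a task with initial AoI one, error $p(\delta)=\mathbf 1\{\delta>t+1-s\}$, and weight one in slot $t+1$ and zero elsewhere. It contributes one to $G$ if it has an update whose window lies in $[s,t]$, and zero otherwise.

Let $\sigma=F_2/(\alpha-F_2)$. For a large integer $L$, put $Z=\lceil\sigma L\rceil$ and $N=Z(L+1)$. *Large* requests have size $Z$, and *small* requests have size one. Every source has $C_m=1$.

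- There are $L$ sources of type zero. Each has a large request for $[s,s]$ for every $s\in[0,L-1]$.
- For each $k=1,\ldots,Z$, there is one source of type $k$. It has a request for $[s,L+k-1]$ for every $s\in[0,L+k-1]$. This request is large if $s<L$ and small otherwise.

**Buffered schedule.** Generate each feature at the left end of its interval and send it at the right end. Constraint (1) holds. The channel load is $ZL$ in each slot before $L$, and $ZL+k\le N$ in slot $L+k-1$. All requests are satisfied, so

$$G_{\rm buf}=L^2+LZ+Z(Z+1)/2.$$

**Coupled schedules.** Before slot $L$, only large requests can be satisfied, and the channels carry at most $\beta L(L+1)$ of them. From slot $L$ on, a type-$k$ source can satisfy at most $\alpha k$ requests. Therefore

$$G_{\rm cpl}\le\beta L(L+1)+\alpha Z(Z+1)/2.$$

As $L\to\infty$, the ratio of these expressions tends to

$$\frac{\beta+\alpha\sigma^2/2}{1+\sigma+\sigma^2/2}.$$

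This equals $F_2$, because (5) gives

$$(\beta-F_2)-F_2\sigma+\tfrac12(\alpha-F_2)\sigma^2=(\beta-F_2)-\frac{F_2^2}{2(\alpha-F_2)}=0.$$

In the $r$-fold system, both expressions are multiplied by $r$. ∎

## Appendix F: Proof of Theorem 3

Put $q=b/(b+1)$ and define the decreasing sequence

$$\omega_d=\begin{cases}1/d,&1\le d\le b,\\ q^{d-b-1}/(b+1),&d\ge b+1.\end{cases}$$

Its sum is $1+H_b$. For every $k\ge1$,

$$\sum_{j=1}^k\omega_{\min\{j+b,\,k\}}=1.\tag{12}$$

Indeed, for $k\le b+1$ the sum is $k\omega_k=1$. For larger $k$, it is

$$\sum_{d=b+1}^{k-1}\omega_d+(b+1)\omega_k=\sum_{d\ge b+1}\omega_d=1.$$

**Part (a).** For each source $m$ separately, consider all placements of its updates that use at most $C_m$ per slot. One exists, namely $u_J=s_J$. Choose one that maximizes $\sum_Ju_J$.

Fix a slot $u$ and a source with budget $C$. Let $\ell\le C$ be the number of its updates placed in $u$. Let $A_d$ count its updates with $t_J=u+d-1$, and put $B_d=A_1+\cdots+A_d$. We claim that $\ell\le\sum_d\omega_dA_d$.

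Let $u+k$ be the first slot after $u$ in which the source has fewer than $C$ placed updates. No update placed before $u+k$ has $t_J\ge u+k$, since it could otherwise be moved there. Thus all $\ell+(k-1)C$ updates placed in $[u,u+k-1]$ have $t_J$ in that interval. This gives

$$B_d\ge B_k\ge\ell+(k-1)C\ge k\ell\qquad(d\ge k).$$

For $d<k$, at most $(b+k-d)C$ updates have $t_J\in[u+d,u+k-1]$. This is because at most $bC$ of them were generated before that interval, and at most $(k-d)C$ within it. Consequently,

$$B_d\ge\ell+(d-b-1)C\ge(d-b)\ell\qquad(b<d<k).$$

Together with $B_d\ge0$, these bounds say that, for every $d$,

$$B_d\ge\ell\,\big|\{j\in[1,k]:\min\{j+b,k\}\le d\}\big|.$$

Summation by parts and (12) now give

$$\sum_d\omega_dA_d=\sum_d(\omega_d-\omega_{d+1})B_d\ge\ell\sum_{j=1}^k\omega_{\min\{j+b,\,k\}}=\ell.$$

Sum this inequality over the sources. By (2), the channel load in slot $u$ is at most $N\sum_d\omega_d=(1+H_b)N$. The load is an integer, and Lemma 1 gives domination.

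**Part (b).** Fix $R>b$. For $k=1,\ldots,R$, take $a_k$ sources of type $k$, where

$$a_k=\frac Nk\quad(k\le b),\qquad a_k=\frac{Nq^{R-k}}{b+1}\quad(b<k\le R).$$

Choose $N$ so that every $a_k$ is an integer. A type-$k$ source has $C_m=1$ and $k$ tasks. Each task has weight $\gamma^t/K$, error $\mathbf 1\{\delta>2R\}$, and initial AoI $2R+1-k$.

The source generates the feature of its $j$th task in slot $j-1$ and sends it in slot $\min\{j+b,k\}-1$. It repeats this pattern every $R$ slots. No feature waits more than $b$ slots, so the depth is at most $b$.

For $k\le b$, the channel load in slot $k-1$ is $ka_k=N$. For $b<k\le R$, it is

$$(b+1)a_k+\sum_{k'>k}a_{k'}=Nq^{R-k}+N(1-q^{R-k})=N.$$

Every type-$k$ task receives a feature by time $k$ and every $R$ slots thereafter. No AoI exceeds $2R$, so the error is zero.

The number of sources is $M=N(H_b+1-q^{R-b})$, which exceeds $\beta N$ for large $R$. With at most $\beta N$ channels, a coupled schedule leaves some source silent in slot zero. If that source has type $k$, it updates at most $k-1$ tasks before slot $k$. One of its tasks then has AoI $2R+1$ in slot $k$, and the total error is at least $\gamma^R/K$. ∎

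## References

[1] M. K. C. Shisher, A. Piaseczny, Y. Sun, and C. G. Brinton, "Computation and communication co-scheduling for multi-task remote inference," arXiv:2501.04231, 2025.

[2] D. B. Brown and J. Zhang, "Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation," *Operations Research*, published online 2023.

[3] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[4] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[5] B. Zhou and W. Saad, "Joint status sampling and updating for minimizing age of information in the Internet of Things," *IEEE Trans. Commun.*, 2019.

[6] V. Tripathi, L. Ballotta, L. Carlone, and E. Modiano, "Computation and communication co-design for real-time monitoring and control in multi-agent systems," arXiv:2108.03122, 2021.

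[7] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" in *Proc. ACM MobiHoc*, 2022.

[8] M. Adler, A. L. Rosenberg, R. K. Sitaraman, and W. Unger, "Scheduling time-constrained communication in linear networks," in *Proc. ACM SPAA*, 1998.

[9] M. Adler, S. Khanna, R. Rajaraman, and A. Rosén, "Time-constrained scheduling of weighted packets on trees and meshes," *Algorithmica*, 2003.

[10] S.-T. Chuang, A. Goel, N. McKeown, and B. Prabhakar, "Matching output queueing with a combined input/output-queued switch," *IEEE J. Sel. Areas Commun.*, 1999.

[11] F. Riesz, "Sur un théorème de maximum de MM. Hardy et Littlewood," *J. London Math. Soc.*, 1932.

[12] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online ad assignment with free disposal," in *Proc. WINE*, 2009.

[13] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.

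[14] L. C. Lau, R. Ravi, and M. Singh, *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[15] H. Jahanjou, R. Rajaraman, and D. Stalfa, "Scheduling flows on a switch to optimize response times," arXiv:2005.09724, 2020.

[16] F. Chiariotti et al., "Query age of information: Freshness in pull-based communication," *IEEE Trans. Commun.*, 2022.
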